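# One Power Step Suffices: Global Convergence of the Active Subspace Algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nuclear Norm Regularization, Low-Rank Factorization, Alternating Direction Method, Global Convergence, Robust PCA.

## Abstract

The active subspace algorithm of Liu and Yan treats a nuclear norm regularized optimization problem (NNROP) by writing the unknown as $QJ$, where $Q$ has $r$ orthonormal columns. Each iteration updates $Q$ by a single power step. The factorized problem can have spurious local minima, and we prove that the algorithm solves the convex problem nevertheless. We keep the penalty small and fixed, and add to the power step a vanishing random perturbation, which may be arbitrarily small. For every linear operator, every norm loss and almost every data matrix, the iterates then converge with high probability to a global optimum, as soon as $r$ is at least the rank of the optimal solutions. The starting point is arbitrary. No incoherence, restricted isometry, inner loop or large SVD is needed. For every data matrix and every $r\ge1$, the average of the iterates is $\varepsilon$-optimal after polynomially many iterations. The size of the perturbation enters these bounds only through its logarithm.

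## 1 Introduction

Robust principal component analysis (RPCA) (Candès et al., 2011) and low-rank representation (Liu et al., 2010) are instances of the NNROP

$$\min_{X,E}\ \|X\|_*+\lambda\|E\|_\ell,\quad\text{s.t.}\quad D=\mathcal A(X)+E, \tag{1}$$

where $X\in\mathbb R^{m\times n}$, $\mathcal A$ is linear and $\|\cdot\|_\ell$ is a norm. The alternating direction method (ADM) solves (1) with one large singular value decomposition (SVD) per iteration. To avoid it, Liu & Yan (2012) applied ADM to

$$\min_{Q,J,E}\ \|J\|_*+\lambda\|E\|_\ell,\quad\text{s.t.}\quad D=\mathcal A(QJ)+E,\ \ Q^TQ=I, \tag{2}$$

with $Q\in\mathbb R^{m\times r}$. Their update of the *active subspace* $Q$ is one power step and costs $O(mnr)$. In their experiments the method found the optimum of (1) once $r$ exceeded the rank of that optimum.

Their analysis does not establish this behavior. It covers only RPCA, and it bounds the optimality gap by a quantity $\varepsilon_1$ that is not shown to be small. Moreover, the proof of their Lemma 3.2 identifies $QQ^T$ with the projection onto the whole column space of the matrix being thresholded, which requires that matrix to have rank at most $r$. An argument based on the absence of spurious local minima cannot fill the gap, since (2) has such minima even for RPCA with a unique rank-one solution (Section 4).

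We use a different mechanism. When the penalty is small, the multiplier performs a slow ascent on the dual of the *convex* problem, and the subspace only has to detect violations of the dual's spectral norm constraint. A non-optimal stationary point always has such a violation, even if it is a local minimum, and the power step amplifies it. The difficulty is that the matrix being powered moves in response to the subspace, by much more than the perturbation, and this feedback might cancel the amplification. Our main technical step shows that it is too weak to do so.

The contributions of this paper are as follows.

- For every $\mathcal A$, every norm and almost every $D$, the iterates converge from any starting point to a global optimum of (1), provided that $r$ is at least the rank of every optimal solution. The failure probability tends to zero with the penalty (Theorems 3.2 and 3.3).
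- For every $D$ and every $r\geq1$, the averaged iterate is $\varepsilon$-optimal after polynomially many iterations (Theorem 3.1).

Section 2 fixes the notations and Section 3 states the algorithms and results. Section 4 gives the example, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Summary of Notations

We write $\|M\|$, $\|M\|_F$, $\|M\|_*$ and $\|M\|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms, and $|x|$ for the length of a vector. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. For a thin SVD $M=U\Sigma V^T$, let $\mathcal P[M]=UV^T$ and $\mathcal S_1[M]=U(\Sigma-I)_+V^T$, where $(\cdot)_+$ is the positive part of a symmetric matrix. The orthogonal projection onto the range of $M$ is $\operatorname{proj}(M)$, and $\mathcal A^T$ is the adjoint of $\mathcal A$.

Put $h(E)=\lambda\|E\|_\ell$ and $\mathcal B=\partial h(0)$, so that $h(E)=\max_{Y\in\mathcal B}\langle Y,E\rangle$. Let $\Lambda\geq1$ be an upper bound for $\|Y\|_F$ on $\mathcal B$. The objective is $f(X)=\|X\|_*+h(D-\mathcal A(X))$. By Fenchel duality its minimum is

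$$f^o=\max\{\langle Y,D\rangle:\ Y\in\mathcal B,\ \|\mathcal A^T(Y)\|\le1\}. \tag{3}$$

The set of maximizers is denoted by $\mathcal Y^o$.

The letter $C$ denotes a quantity that is at least 1 and is bounded by a universal polynomial in $\Lambda$ and $r$. It may change between occurrences. In the proofs, $O(a)$ is a matrix or scalar of Frobenius norm at most $Ca$.

We often use the following standard fact. If a scalar function $\varphi$ is $c$-Lipschitz on the union of the spectra of two symmetric matrices $S,S'$, then $\|\varphi(S)-\varphi(S')\|_F\le c\|S-S'\|_F$.

## 3 Algorithms and Analysis

We first treat RPCA, in a form to which the general problem reduces.

### 3.1 The RPCA Problem

In RPCA, $\mathcal A$ is the identity and $h=\lambda\|\cdot\|_1$. We use only two properties, which are assumed throughout this subsection and in Appendices A–D: $\mathcal A^T\mathcal A$ is the identity, and $h$ is a seminorm.

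#### 3.1.1 The Algorithm

---

**Algorithm 1** Active subspace with a fixed penalty

**Parameters:** $1\le r\le\min(m,n)$, $\mu>0$ and $0<\xi\le1/2$. Put $\xi_k=\xi/(k+1)$.

**Initialize:** any column-orthonormal $Q_0$, any $J_0$ and $E_0$, and any $Y_0\in\partial h(E_0)$. Put $X_0=Q_0J_0$ and $R_0=\mu J_0+\mathcal P[J_0]$.

**for** $k=0,1,2,\dots$ **do**

1. Form $N_k=\mathcal A^T(Y_k+\mu(D-E_k))$. Draw $\Gamma_k$ independently and uniformly from the unit Frobenius ball of $\mathbb R^{m\times r}$, and set
$$Q_{k+1}=\mathcal P\big[N_kR_k^T+Q_k(I-R_kR_k^T)_++\xi_k\Gamma_k\big].$$
2. Set $R_{k+1}=Q_{k+1}^TN_k$, $\ J_{k+1}=\mathcal S_1[R_{k+1}]/\mu$ and $X_{k+1}=Q_{k+1}J_{k+1}$.
3. Set $E_{k+1}=\arg\min_E\ h(E)+\frac\mu2\|D-\mathcal A(X_{k+1})-E+Y_k/\mu\|_F^2$.
4. Set $Y_{k+1}=Y_k+\mu(D-\mathcal A(X_{k+1})-E_{k+1})$.

**end for**

---

For RPCA an iteration costs $O(mnr)$, and only $m\times r$ and $r\times n$ matrices are decomposed.

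Without the perturbation, this is Algorithm 1 of Liu & Yan (2012) with a constant penalty and a specific rule for breaking ties. Their update is $\mathcal P[N_kJ_k^T]$. Its range may be any $r$-dimensional space containing the range of $N_kJ_k^T$, and $X_{k+1}$ depends only on this space. If $(\sigma,a,b)$ is a singular triple of $R_k$ with $\sigma>1$, the unperturbed matrix in Step 1 maps $a$ to $\sigma N_kb$. These vectors $b$ span the row space of $J_k$, so our update is one of theirs. The columns that their rule leaves undetermined take a gradient step on the Rayleigh quotient, as in Krasulina (1969).

#### 3.1.2 Analysis

By rescaling we assume $\|D\|_F=1$. We also assume $\mu\le1$ and $\mu\|E_0\|_F\le1$, which hold for any given starting point when $\mu$ is small. Define

$$Z_k=Y_k+\mu E_k,\qquad \Delta_k=Z_k-Z_{k-1},\qquad W_k=\mu X_k .$$

The first lemma says that a small penalty forces slow motion.

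**Lemma 3.1** *Whatever subspaces are chosen in Step 1, the Frobenius norms of $Z_k$, $N_k$ and $W_{k+1}$ are at most $C$ for all $k\ge0$. Moreover, for every $K$,*
$$\sum_{k=1}^K\big(\|\Delta_k\|_F^2+\|W_k\|_*\big)\le C(1+\mu K).$$

We measure the quality of the active subspace by its *deficit*

$$d_k=\sum_{i=1}^r\big(\sigma_i(N_{k-1})^2-\sigma_i(R_k)^2\big),\qquad k\geq1. \tag{4}$$

Every term is nonnegative, and an exact rank-$r$ SVD would give $d_k=0$. For $\varepsilon,p\in(0,1/2]$ and a horizon $K$, consider the condition

$$\frac{C}{\varepsilon K}\ \le\ \mu\ \le\ \Big(\frac{\varepsilon}{CL}\Big)^{21},\qquad L=\log\frac{mK}{p\xi}. \tag{5}$$

It can be met with $K$ polynomial in $\Lambda$, $r$, $1/\varepsilon$ and $\log(m/(p\xi))$. Every sufficiently small $\mu$ meets it with $K=\lceil C/(\varepsilon\mu)\rceil$.

**Lemma 3.2** *There is a $C$ for which (5) implies the following. With probability at least $1-p$, all but at most $\varepsilon K$ of the indices $1\le k\le K$ satisfy*
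$$\max\big(\|\Delta_k\|_F,\ \|W_k\|_F,\ \xi_k,\ d_k\big)\le\varepsilon. \tag{6}$$

Thus one power step per iteration tracks a dominant subspace most of the time. No spectral gap is assumed. This gives a guarantee for every instance, even when $r$ is smaller than the rank of the solution.

**Theorem 3.1** *Let $\bar X_K=\frac1K\sum_{k=1}^KX_k$. There is a $C$ for which (5) implies that, with probability at least $1-p$,*
$$f(\bar X_K)\le f^o+\varepsilon.$$

The average need not have low rank, and its accuracy is tied to $\mu$. Both limitations disappear under the condition

$$\sigma_{r+1}(\mathcal A^T(Y))\le1-\delta\quad\text{for all }Y\in\mathcal Y^o,\ \text{with some }\delta\in(0,1]. \tag{7}$$

For $\beta>0$, let $\alpha(\beta)$ be the smaller of $1$ and the infimum of $f^o-\langle Y,D\rangle$ over feasible points of (3) at Frobenius distance at least $\beta$ from $\mathcal Y^o$. By compactness, $\alpha(\beta)>0$.

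**Theorem 3.2** *Assume (7). There is a $C'$, polynomial in $\Lambda$, $r$ and $1/\delta$, with the following property. Suppose that (5) holds for some $K$, with the constant of Lemma 3.2 and $\varepsilon=\alpha(1/C')/C'$. Then, with probability at least $1-p$, the whole sequence $(X_k,E_k)$ converges to a globally optimal solution of (1), $Y_k$ converges to a point of $\mathcal Y^o$, and $k\,(f(\bar X_k)-f^o)$ is bounded.*

The convergence is exact although the penalty is fixed. For almost all data, (7) asks only that $r$ be large enough to represent the solutions.

**Lemma 3.3** *Let $\mathcal A$ be any linear operator and $h$ any norm. For Lebesgue-almost every $D$, condition (7) holds whenever every minimizer of $f$ has rank at most $r$.*

#### 3.1.3 Connections to Previous Results

The closest results at the rank of the solution are local. Grussler & Giselsson (2017) show that rank-truncated splitting agrees with its convex counterpart on a ball around a fixed point. They observe that the ball grows as the penalty decreases. Its center moves as well, so in terms of the multiplier the start must still be warm. Garber & Kaplan (2024) prove convergence of a rank-truncated extragradient method started near a primal-dual solution that satisfies a complementarity condition. Both works use exact partial SVDs. Ding et al. (2025) analyze factorized augmented Lagrangian subproblems when the factor and the multiplier are both near optimal. Warm-started subspace updates within ADM were also used by Lin & Wei (2010) and by Ros & Guerrero (2015), who prove first-order conditions assuming that the iterates converge.

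Global results for the factorization of Burer & Monteiro (2005) usually exclude spurious local minima. In general this needs a width of the order of the square root of the number of constraints (Boumal et al., 2016; Waldspurger & Waters, 2020). Smaller widths suffice for well-conditioned smooth losses or under restricted isometry (Ouyang et al., 2025; McRae & Zhang, 2026). Other globally convergent methods call an eigenvector solver (Yurtsever et al., 2019; Ding & Grimmer, 2023) or adapt the rank (Li et al., 2026). The eigenvector-based methods have much better iteration bounds than ours. The new point here is that a single-loop factorized iteration of fixed, minimal width reaches the convex optimum in the presence of spurious local minima.

Several tools are borrowed. Appendix A adapts the standard energy estimate for ADM (Lions & Mercier, 1979; He & Yuan, 2012). Lemma B.2 follows the two-trajectory argument of Jin et al. (2017), which Criscitiello & Boumal (2019) extended to manifolds. Those works concern a fixed objective, whereas ours reacts to the iterate. Bounds for the noisy power method (Hardt & Price, 2014) do not suffice, because the motion of $N_k$ can be far larger than the overlap that the perturbation creates.

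### 3.2 General NNROPs

Let $\mathcal A$ be any linear operator. After rescaling $\mathcal A$, $D$ and $\lambda$, we may assume that its operator norm is at most 1 and that $\|D\|_F=1$.

**Algorithm 2** is Algorithm 1 with
$$N_k=\mu X_k+\mathcal A^T\big(Y_k+\mu(D-\mathcal A(X_k)-E_k)\big).$$

This is the linearization of Liu & Yan (2012), except that we compute it once per iteration and use it for both factors.

**Theorem 3.3** *Theorems 3.1 and 3.2 hold for Algorithm 2 when $\mu(\|E_0\|_F+\|J_0\|_F)\le1$. In particular, fix any $\mathcal A$, any norm $\|\cdot\|_\ell$ and any $\lambda>0$. For almost every $D$, if $r$ is at least the rank of every minimizer of $f$, then for every starting point and every $\xi\in(0,1/2]$,*
$$\lim_{\mu\to0}\ \Pr\big[(Q_kJ_k,E_k)\text{ converges to a global optimum of (1)}\big]=1.$$

**Proof** We use the lifting of O'Connor & Vandenberghe (2020). Let $\mathcal C=(I-\mathcal A^T\mathcal A)^{1/2}$. Consider the operator $X\mapsto(\mathcal A(X),\mathcal C(X))$, which is an isometry, together with the data $(D,0)$ and the seminorm $(E,E')\mapsto h(E)$. This changes neither $f$ nor the dual problem.

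Start Algorithm 1 on the lifted problem with $E_0'=-\mathcal C(X_0)$ and $Y_0'=0$. Steps 3 and 4 keep $E'_k=-\mathcal C(X_k)$ and $Y'_k=0$, and substituting these into Step 1 gives Algorithm 2. The last assertion follows from Theorem 3.2 and Lemma 3.3, the latter applied before lifting. ∎

## 4 An Example

The following RPCA instance satisfies (7) with $r=1$, and yet (2) has a spurious local minimum.

Let $\mathbf 1_j$ be the $j\times j$ matrix of ones and let $\mathbf 1=\mathbf 1_{64}$. The matrix $S=(\mathbf 1_4-2I)^{\otimes3}$ is symmetric, has entries $\pm1$ and row sums $8$, and satisfies $\|S\|=8$. Take $\lambda=1/48$ and

$$D=\begin{pmatrix}\mathbf 1&2S\\2S&\mathbf 1\end{pmatrix},\qquad X^\pm=\begin{pmatrix}\mathbf 1&\pm\mathbf 1\\\pm\mathbf 1&\mathbf 1\end{pmatrix},\qquad Y(t)=\lambda\begin{pmatrix}t\mathbf 1&S\\S&t\mathbf 1\end{pmatrix}.$$

### 4.1 The Global Optimum

Consider any $Y\in\mathcal B$ whose off-diagonal blocks equal $\lambda S$ and whose diagonal blocks $Y_{ii}$ have all row and column sums $5/6$. On block-constant vectors its singular values are $1$ and $2/3$. Each $\lambda\mathbf 1-Y_{ii}$ is nonnegative with row and column sums $1/2$, so it has norm $1/2$. Hence $Y$ has norm at most $1/2+1/6=2/3$ on the orthogonal complement.

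The matrix $Y(5/8)$ is of this form and certifies that $X^+$ is optimal. Complementary slackness forces every dual solution to be of this form, so (7) holds with $r=1$ and $\delta=1/3$. It also forces every minimizer to be a multiple of $X^+$ that fits the diagonal blocks of $D$. Thus $X^+$ is the unique solution.

### 4.2 A Spurious Local Minimum

We have $f(X^-)=f(X^+)+128/3$. Let $X=xy^T$ be close to $X^-$, and let $a_{ij}$ be its block averages, so that $a_{12}a_{21}=a_{11}a_{22}$. The loss on the off-diagonal blocks is a constant minus $\lambda\langle S,X_{12}+X_{21}\rangle$.

Let $\tilde x,\tilde y$ be the parts of $x,y$ orthogonal to block-constant vectors. Then $\|X\|_*\ge64(a_{11}+a_{22})+|\tilde x||\tilde y|$, while these parts change the off-diagonal loss by at most $|\tilde x||\tilde y|/6$. Applying Jensen's inequality on the diagonal blocks, and using $-(a_{12}+a_{21})\ge2\sqrt{a_{11}a_{22}}$, we obtain

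$$\frac{f(X)}{64}\ge\text{const}+a_{11}+a_{22}+\frac13\sqrt{a_{11}a_{22}}+\frac43\big(|a_{11}-1|+|a_{22}-1|\big),$$

with equality at $X^-$. Since $7/6<4/3$, the point $X^-$ is a local minimizer of (2).

Together with the multiplier $Y(7/8)$, it is a fixed point of the unperturbed iteration for every $\mu$, and the quantity $\varepsilon_1$ of Liu and Yan vanishes there. So the perturbation cannot be dropped from a theorem that allows all starting points. With any $\xi>0$ and a small enough penalty, Theorem 3.2 shows that the algorithm started at this local minimum converges to $X^+$ with high probability.

## 5 Conclusions and Future Work

With a small fixed penalty and an arbitrarily small perturbation, the active subspace algorithm loses no optimality at the rank of the solution, for almost all data and from any start.

Two limitations remain. First, the exponent in (5) is far from practical, and $\Lambda=\lambda\sqrt{mn}$ grows with the dimension for the usual RPCA parameter. We have therefore not proved that the total running time is linear in $mn$. Second, matrices that are exactly low-rank plus sparse form a null set, on which (7) may fail at the rank of the solution. Where it fails, only the guarantee for the average applies. It would be interesting to know whether a single dual solution with a spectral gap is enough.

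## A Proof of Lemma 3.1

Let $\Pi$ be the Euclidean projection onto $\mathcal B$. Steps 3 and 4 give $Y_k\in\partial h(E_k)$, which is equivalent to $Y_k=\Pi(Z_k)$. Hence

$$N_k=\mathcal A^T(\mu D+2\Pi(Z_k)-Z_k),\qquad W_{k+1}=Q_{k+1}\mathcal S_1[Q_{k+1}^TN_k],\qquad Z_{k+1}=\Pi(Z_k)+\mu D-\mathcal A(W_{k+1}). \tag{8}$$

Since $2\Pi-I$ is nonexpansive, $N_k$ is a 1-Lipschitz function of $Z_k$. For $k\ge1$ put $G_k=N_{k-1}-W_k$ and $e_k=\max(\|G_k\|-1,0)$. From (8) and the definition of $\mathcal S_1$,

$$\Delta_k=\mu(D-\mathcal A(X_k)-E_{k-1}),\qquad G_k=\mathcal A^T(Y_{k-1}+\Delta_k),\qquad\langle G_k,X_k\rangle=\|X_k\|_*. \tag{9}$$

**Lemma A.1** *Let $\mathcal A(X)+E=D$, $Y\in\mathcal B$ and $Z=Y+\mu E$. Then*
$$\|Z_k-Z\|_F^2+\|\Delta_k\|_F^2+2\mu\Big(\|X_k\|_*+\langle Y,D-\mathcal A(X_k)\rangle-\langle G_k,X\rangle-\langle Y_{k-1},E\rangle\Big)\le\|Z_{k-1}-Z\|_F^2. \tag{10}$$

**Proof** We have $Z_k-Z=(Y_{k-1}+\Delta_k-Y)+\mu(E_{k-1}-E)$ and $\Delta_k=-\mu\mathcal A(X_k-X)-\mu(E_{k-1}-E)$. Therefore
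$$\langle Z_k-Z,\Delta_k\rangle=-\mu\langle G_k-\mathcal A^T(Y),X_k-X\rangle-\mu\langle Y_{k-1}-Y,E_{k-1}-E\rangle.$$
Twice the left side equals $\|Z_k-Z\|_F^2+\|\Delta_k\|_F^2-\|Z_{k-1}-Z\|_F^2$. Expand the right side, and use (9) together with $\langle Y_{k-1},E_{k-1}\rangle=h(E_{k-1})\ge\langle Y,E_{k-1}\rangle$. ∎

**Lemma A.2** *For fixed $Q_{k+1}$, the map $Z_k\mapsto Z_{k+1}$ is nonexpansive.*

**Proof** Let a dot denote the difference between the values for two inputs. The map $N_k\mapsto W_{k+1}$ is the proximal map of the nuclear norm restricted to a linear subspace. Both it and $\Pi$ are firmly nonexpansive, so $\|\dot W_{k+1}\|_F^2\le\langle2\dot Y_k-\dot Z_k,\mathcal A(\dot W_{k+1})\rangle$ and $\|\dot Y_k\|_F^2\le\langle\dot Z_k,\dot Y_k\rangle$. Expanding $\dot Z_{k+1}=\dot Y_k-\mathcal A(\dot W_{k+1})$ gives $\|\dot Z_{k+1}\|_F^2\le\langle\dot Z_k,\dot Z_{k+1}\rangle$. ∎

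**Proof (of Lemma 3.1)** Taking $(X,E,Y)=(0,D,0)$ in (10) gives
$$\|Z_k-\mu D\|_F^2+\|\Delta_k\|_F^2+2\|W_k\|_*\le\|Z_{k-1}-\mu D\|_F^2+2\mu\Lambda.$$
If $\|W_k\|_*\ge\mu\Lambda$, the distance to $\mu D$ does not increase. Otherwise (8) gives $\|Z_k-\mu D\|_F\le2\Lambda$. Since $\|Z_0-\mu D\|_F\le3\Lambda$, this distance never exceeds $3\Lambda$. The bounds on $N_k$ and $W_{k+1}$ follow from (8), and summing the display proves the rest. ∎

## B Proof of Lemma 3.2

For $k\ge1$ put
$$H_k=N_{k-1}N_{k-1}^T,\qquad P_k=Q_kQ_k^T,\qquad B_k=Q_k^TH_kQ_k=R_kR_k^T.$$
Then $H_k=O(1)$, $H_{k+1}-H_k=O(\|\Delta_k\|_F)$ and $d_k=\sum_{i\le r}\sigma_i(H_k)-\langle H_k,P_k\rangle$.

Define $F(H,Q)=HQ+Q(I-Q^THQ)_+$. The matrix in Step 1 is

$$F(H_k,Q_k)+U_k,\qquad U_k=(N_k-N_{k-1})N_{k-1}^TQ_k+\xi_k\Gamma_k=O(\|\Delta_k\|_F+\xi_k). \tag{11}$$

We need two lemmas. The first describes one step with a frozen matrix.

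**Lemma B.1** *Let $H\succeq0$ with $\|H\|\le C$, and let $Q$ be column-orthonormal. Put $P=QQ^T$, $F=F(H,Q)$ and $\hat P=\operatorname{proj}(F)$. Then*
$$\langle H,\hat P-P\rangle\ \ge\ \tfrac12\|\hat P-P\|_F^2\ \ge\ \|(I-P)HQ\|_F^2/C.$$
*If $\|U\|_F\le1/2$, then $F+U$ has full column rank and $\|\operatorname{proj}(F+U)-\hat P\|_F\le\sqrt2\|U\|_F$.*

**Proof** Let $B=Q^THQ$ and $\Omega=B+(I-B)_+$, so that $\Omega\succeq I$ and $\Omega\succeq B$. Then $F=(Q+V)\Omega$ with $V=(I-P)HQ\Omega^{-1}$. Put $\Phi=V^TV$ and $\Theta=\Phi(I+\Phi)^{-1}$. We have $\hat P=(Q+V)(I+\Phi)^{-1}(Q+V)^T$ and $V^THQ=\Phi\Omega$. Thus
$$\langle H,\hat P-P\rangle=\operatorname{tr}\big(\Theta(2\Omega-B)\big)+\operatorname{tr}\big((I+\Phi)^{-1}V^THV\big)\ge\operatorname{tr}\Theta=\tfrac12\|\hat P-P\|_F^2.$$
Also $\operatorname{tr}\Theta\ge\|V\|_F^2/(1+\|V\|^2)$, which gives the second inequality.

Since $Q^TF=\Omega$, all singular values of $F$ are at least 1. So $P'=\operatorname{proj}(F+U)$ has the same rank as $\hat P$. With $F^\dagger$ the pseudoinverse,
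$$\|P'-\hat P\|_F=\sqrt2\|(I-P')FF^\dagger\|_F=\sqrt2\|(I-P')UF^\dagger\|_F\le\sqrt2\|U\|_F.\qquad∎$$

Let $t\ge1/\varepsilon$ be an integer. Let $\omega=1/(C_0t^2)$, where $C_0$ is a sufficiently large constant of type $C$, and let $0<\zeta\le\omega/t$. Call an index $j\ge1$ *quiet* if $\|\Delta_j\|_F$, $\|W_j\|_F$ and $\xi_j$ are all at most $\zeta$.

We say that the algorithm *stalls at* $k$ if $d_k>\varepsilon$ and every $j\in[k,k+t]$ is quiet and satisfies $\|P_j-P_k\|_F\le\omega$.

**Lemma B.2** *The probability of stalling at $k$ is at most $2\sqrt{mr}\,\xi_k^{-1}\big(1+\frac{\varepsilon}{2r}\big)^{1-t}$.*

**Proof** Condition on $\Gamma_0,\dots,\Gamma_{k-1}$. This fixes $Q_k$, $Z_{k-1}$ and $Z_k$. We may assume that some continuation stalls. The constants below do not depend on $C_0$.

*Step 1: an unstable direction.* Since $\|P_{k+1}-P_k\|_F\le\omega$, Lemma B.1 and (11) give $(I-P_k)H_kQ_k=O(\omega)$. Complete $Q_k$ to an orthogonal matrix $[Q_k,Q_\perp]$; here $r<m$ because $d_k>0$. Put
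$$H_\perp=Q_\perp^TH_kQ_\perp,\qquad\bar H=Q_kB_kQ_k^T+Q_\perp H_\perp Q_\perp^T.$$
Along any stalling run, $H_j=\bar H+O(\omega)$ for $k\le j\le k+t$.

Let $\gamma=\sigma_1(H_\perp)-\sigma_r(B_k)$. The sum of the $r$ largest eigenvalues of $\bar H$ is at most $\operatorname{tr}B_k+r\max(\gamma,0)$. Hence $\varepsilon<d_k\le r\max(\gamma,0)+C\omega$, and so $\gamma\ge\varepsilon/(2r)$.

Consider the self-adjoint operator
$$\mathcal L(\Xi)=\Xi+H_\perp\Xi-\Xi B_k$$
on $(m-r)\times r$ matrices. Since $\|B_k\|\le(1+\zeta)^2\le2$, its spectrum lies in $[-1,1+\gamma]$. Let $\Xi^*$ be an eigenvector for $1+\gamma$ with $\|\Xi^*\|_F=1$.

*Step 2: coordinates.* Replacing $(Q_j,\Gamma_j)$ by $(Q_j\Psi,\Gamma_j\Psi)$, with $\Psi$ orthogonal, does not change the range of (11). The law of $\Gamma_j$ is invariant under this replacement. We may therefore prescribe the basis of each subspace without changing the law of the process $(P_j,Z_j)$. Whenever $\|P_j-P_k\|_F\le\omega$, we use
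$$Q_j=(Q_k+Q_\perp\Xi_j)(I+\Xi_j^T\Xi_j)^{-1/2},\qquad\text{where }\|\Xi_j\|_F\le\omega.$$

Write (11) at index $j$ as $Q_j\Omega_j+V_j$, where
$$\Omega_j=I+(B_j-I)_+,\qquad V_j=H_jQ_j-Q_jB_j+U_j.$$
Along a stalling run, $Q_j=Q_k+O(\omega)$, $V_j=O(\omega)$ and $\Omega_j=I+O(\omega)$. The last estimate holds because $\|W_j\|_F\le\zeta$. The next coordinate is

$$\Xi_{j+1}=Q_\perp^TS_j(Q_k^TS_j)^{-1},\qquad S_j=Q_j+V_j\Omega_j^{-1}=Q_k+O(\omega). \tag{12}$$

*Step 3: two stalling runs.* Take two stalling runs with the same $\Gamma_j$ for all $j>k$, and let a dot denote the difference between them. Suppose that $\xi_k\dot\Gamma_k=aQ_\perp\Xi^*$ with $a>0$. At index $k$ only $V_k$ differs, so (12) gives $\dot\Xi_{k+1}=a\Xi^*+O(\omega a)$.

For $j>k$ put $b_j=\omega\|\dot\Xi_j\|_F+\|\dot Z_j\|_F+\|\dot Z_{j-1}\|_F$. Changing one factor at a time in each product gives
$$\dot Q_j=Q_\perp\dot\Xi_j+O(\omega\|\dot\Xi_j\|_F),\qquad\dot H_j=O(b_j),\qquad\dot U_j=O(b_j).$$
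The last estimate uses $N_j-N_{j-1}=O(\zeta)$. Because $Q_\perp^T\bar HQ_k=0$, the leading term of $\dot B_j$ vanishes. Hence
$$\dot B_j=O(b_j),\qquad\dot\Omega_j=O(b_j),\qquad\dot V_j=Q_\perp(H_\perp\dot\Xi_j-\dot\Xi_jB_k)+O(b_j).$$
Substitution in (12) yields

$$\dot\Xi_{j+1}=\mathcal L(\dot\Xi_j)+O(b_j). \tag{13}$$

*Step 4: the feedback is weak.* Let $\chi(x)=1-x^{-1/2}$ for $x\ge1$ and $\chi(x)=0$ otherwise. This function is $\frac12$-Lipschitz, and
$$W_j=Q_j\,\chi(Q_j^TH_jQ_j)\,Q_j^TN_{j-1}.$$
Hold $Z_{j-1}$ at its value in the first run, and replace $Q_j$ by its value in the second. The factor $\chi(\cdot)$ has Frobenius norm at most $\|W_j\|_F\le\omega$. Its argument changes by $O(\omega\|\dot\Xi_j\|_F)$, again because $Q_\perp^T\bar HQ_k=0$. Hence $W_j$ changes by only $O(\omega\|\dot\Xi_j\|_F)$.

Now change $Z_{j-1}$ as well and apply Lemma A.2. This gives $\|\dot Z_j\|_F\le\|\dot Z_{j-1}\|_F+C\omega\|\dot\Xi_j\|_F$. Since $\dot Z_k=0$,

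$$b_j\le C\omega\sum_{i=k+1}^j\|\dot\Xi_i\|_F. \tag{14}$$

*Step 5: the stalling set is thin.* Put $x_i=\dot\Xi_{k+i}/(a(1+\gamma)^{i-1})$. Then $\|x_1-\Xi^*\|_F\le C\omega$, and (13) and (14) imply
$$\|x_{i+1}-\Xi^*\|_F\le\|x_i-\Xi^*\|_F+C\omega\sum_{l\le i}\|x_l\|_F.$$
By induction, $\|x_i-\Xi^*\|_F\le C\omega i^2\le1/2$ for $i\le t$, provided that $C_0$ is large. Thus $\|x_t\|_F\ge1/2$. Since $\|\dot\Xi_{k+t}\|_F\le2\omega\le1$, we obtain $a\le2(1+\gamma)^{1-t}$.

So, when the later perturbations are fixed, the stalling values of $\Gamma_k$ meet each line parallel to $Q_\perp\Xi^*$ in a set of diameter at most $2(1+\gamma)^{1-t}/\xi_k$. The volume of the unit ball in dimension $mr-1$ is at most $\sqrt{mr}$ times the volume in dimension $mr$. Fubini's theorem completes the proof. ∎

**Proof (of Lemma 3.2)** Take $t=\lceil CL/\varepsilon\rceil$. By Lemma B.2 and a union bound, with probability at least $1-p$ the algorithm stalls at no index $k\le K$. Assume that this is the case. The remaining parameters are
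$$q=\lceil C_1t/\omega^2\rceil,\qquad T=qt,\qquad\zeta=\varepsilon/T,$$
where $C_1$ is a large constant of type $C$. Note that $\zeta\le\omega/t$ and $T\le C(L/\varepsilon)^6$.

At a quiet index $j$, Lemma B.1 and (11) give

$$d_{j+1}\le d_j-\tfrac12\|P_{j+1}-P_j\|_F^2+C\zeta. \tag{15}$$

Suppose that $k\le K$ and that $k-T,\dots,k$ are all quiet. We claim that $d_j\le\varepsilon$ for one of these indices. Otherwise, split the $T$ steps into $q$ blocks of length $t$. No block stalls, so in each of them the projection moves more than $\omega$ from its initial value. By the Cauchy–Schwarz inequality, each block contributes at least $\omega^2/t$ to $\sum_j\|P_{j+1}-P_j\|_F^2$. Summing (15) gives $q\omega^2/(2t)\le d_{k-T}+C\varepsilon\le C$, which is false for large $C_1$.

The claim and (15) now give $d_k\le\varepsilon+CT\zeta\le C\varepsilon$.

By Lemma 3.1 and the bounds $\sum_j\xi_j^2\le1\le\mu K$, at most $C\mu K/\zeta^2$ indices up to $K$ are not quiet. So the preceding argument covers all indices except at most
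$$T+(T+1)\,C\mu K/\zeta^2\ \le\ C\mu KL^{18}/\varepsilon^{20}$$
of them. Under (5) this is at most $\varepsilon K$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the lemma. ∎

## C Proof of Theorem 3.1

**Proof** Let $(X^o,E^o)$ be optimal. Then $\|X^o\|_*\le f^o\le h(D)\le\Lambda$ and $\|E^o\|_F\le1+\Lambda$. Moreover,

$$\langle G_k,X^o\rangle+\langle Y_{k-1},E^o\rangle\le f^o+\Lambda e_k. \tag{16}$$

Choose $Y\in\mathcal B$ with $\langle Y,D-\mathcal A(\bar X_K)\rangle=h(D-\mathcal A(\bar X_K))$. Sum (10) for the triple $(X^o,E^o,Y)$ and use the convexity of the nuclear norm. This gives

$$f(\bar X_K)-f^o\le\frac C{\mu K}+\frac\Lambda K\sum_{k=1}^Ke_k. \tag{17}$$

If $k$ satisfies (6), then $\|N_{k-1}\|^2\le\|R_k\|^2+d_k\le(1+\varepsilon)^2+\varepsilon$. With (9), it follows that

$$e_k\le3\varepsilon,\qquad\|\mathcal A^T(Y_{k-1})\|\le1+4\varepsilon. \tag{18}$$

At all other indices $e_k\le C$. On the event of Lemma 3.2, the right side of (17) is therefore at most $C\varepsilon$. Replace $\varepsilon$ by $\varepsilon/C$. ∎

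## D Proof of Theorem 3.2

In this appendix the constants may also depend polynomially on $1/\delta$. Let $(X^o,E^o,Y^o)$ be any primal-dual optimal triple, and put $Z^o=Y^o+\mu E^o$. Since $\|X_k\|_*+\langle Y^o,D-\mathcal A(X_k)\rangle\ge f^o$, inequalities (10) and (16) give

$$\|Z_k-Z^o\|_F^2+\|\Delta_k\|_F^2\le\|Z_{k-1}-Z^o\|_F^2+2\mu\Lambda e_k. \tag{19}$$

Put $g=\delta/(r+1)$, $\nu_0=1$ and $\nu_i=\sigma_i(\mathcal A^T(Y^o))^2$. By (7), there is an $s\in\{0,\dots,r\}$ with $\nu_s-\nu_{s+1}\ge g$. Let $\hat d_k\le d_k$ be the sum of the first $s$ terms of (4).

**Lemma D.1** *Suppose that $\mu\Lambda\le g/32$, $\|Z_{k-1}-Z^o\|_F\le g/32$ and $\hat d_k\le g/4$. Then $e_k\le C\hat d_k$. If also $\|Z_k-Z^o\|_F\le g/32$, then*
$$\hat d_{k+1}\le(1-1/C)\,\hat d_k+C\big(\|\Delta_k\|_F^2+\xi_k^2\big).$$

**Proof** The map $Z\mapsto N$ in (8) sends $Z^o$ to $\mathcal A^T(Y^o)+\mu X^o$. Hence $\|N_{k-1}-\mathcal A^T(Y^o)\|\le g/16$, and $|\sigma_i(H_k)-\nu_i|\le g/4$ for $i\geq 1$. Put $\theta=(\nu_s+\nu_{s+1})/2$. Exactly $s$ eigenvalues of $H_k$ exceed $\theta$, and all eigenvalues are at distance at least $g/4$ from $\theta$. Also $\sigma_{s+1}(H_k)\le1-3g/4$.

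For the first claim, write $N=N_{k-1}$ and $N_\perp=(I-P_k)N$. Then
$$G_k^TG_k=\min(R_k^TR_k,I)+N_\perp^TN_\perp,\qquad N^TN=R_k^TR_k+N_\perp^TN_\perp,$$
where the minimum is applied to the eigenvalues. Let $V$ hold the top $s$ right singular vectors of $R_k$. Split a unit vector as $x=a+b$, with $a$ in the range of $V$ and $b$ orthogonal to it. Ky Fan's maximum principle, applied to $V$ and to $[V,b/|b|]$, gives
$$|N_\perp a|^2\le\hat d_k,\qquad|Nb|^2\le(\sigma_{s+1}(H_k)+\hat d_k)|b|^2\le(1-g/2)|b|^2.$$
Therefore
$$|G_kx|^2\le|a|^2+|Nb|^2+2|N_\perp a||N_\perp b|+|N_\perp a|^2\le1-\tfrac g2|b|^2+2\hat d_k^{1/2}|b|+\hat d_k\le1+(1+2/g)\hat d_k.$$

For the second claim we may assume $s\ge1$. For $H\in\{H_k,H_{k+1}\}$ and a projection $P$ of rank $s$, define
$$\psi(H,P)=\sum_{i\le s}\sigma_i(H)-\langle H,P\rangle=\|(H-\theta I)_+^{1/2}(I-P)\|_F^2+\|(\theta I-H)_+^{1/2}P\|_F^2.$$
Both spectra stay $g/4$ away from $\theta$. So $\sqrt\psi$ is $C$-Lipschitz in $(H,P)$.

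Let $A$ hold the top $s$ eigenvectors of $B_k$, and put $Q=Q_kA$ and $P=QQ^T$. Then $\psi(H_k,P)=\hat d_k$, and the Rayleigh quotient $\vartheta$ of each column $u$ of $Q$ is at least $\sigma_s(H_k)-\hat d_k\ge\theta$. If $z$ is an eigenvector of $H_k$ with eigenvalue $\eta\le\theta-g/4$, then
$$z^T(I-P)H_ku=(\eta-\vartheta)z^Tu.$$
Let $P^*$ project onto the top $s$ eigenvectors of $H_k$. Summing squares over $z$ and $u$ gives the Davis–Kahan estimate
$$\hat d_k\le\|H_k\|\,\|(I-P^*)Q\|_F^2\le C\|(I-P)H_kQ\|_F^2.$$
By Lemma B.1, the projection $\hat P=\operatorname{proj}(F(H_k,Q))$ therefore satisfies $\psi(H_k,\hat P)\le(1-1/C)\hat d_k$.

Since $F(H_k,Q_k)A=F(H_k,Q)$, the range of $Q_{k+1}$ contains the range of $F(H_k,Q)+U_kA$. If $\|U_k\|_F\le1/2$, the projection $P'$ onto the latter has rank $s$ and lies within $\sqrt2\|U_k\|_F$ of $\hat P$. Ky Fan's principle gives $\hat d_{k+1}\le\psi(H_{k+1},P')$, and hence
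$$\hat d_{k+1}^{1/2}\le(1-1/C)\,\hat d_k^{1/2}+C(\|\Delta_k\|_F+\xi_k).$$
If $\|U_k\|_F>1/2$, this holds trivially because $\hat d_{k+1}\le C$. Squaring, with $((1-c)x+y)^2\le(1-c)x^2+y^2/c$, proves the claim. ∎

**Proof (of Theorem 3.2)** *Step 1: a trapping region.* Choose one constant $C_2\geq1$ so that Lemma D.1 gives $2\Lambda e_k\le C_2\hat d_k$ and its second inequality holds with $C_2$. This constant does not depend on the optimal triple. Put
$$\kappa=\frac1{2C_2},\qquad v=\min\Big(\frac{g^2}{32^2},\frac{\kappa g}4\Big),\qquad\mathcal V_k=\|Z_{k-1}-Z^o\|_F^2+\kappa\hat d_k.$$
Since $\mu\le\varepsilon\le1/C'$, we may assume that $\mu\Lambda\le g/32$ and $C_2\mu\le\kappa^2$.

If $\mathcal V_k\le v$, the first part of Lemma D.1 applies, and (19) gives $\|Z_k-Z^o\|_F^2\le\mathcal V_k$. So the second part applies too. Adding $\kappa$ times that inequality to (19), we get

$$\mathcal V_{k+1}+\tfrac12\|\Delta_k\|_F^2+\kappa^2\hat d_k\le\mathcal V_k+\tfrac12\xi_k^2. \tag{20}$$

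Note that $\sum_{j\ge k}\xi_j^2\le\xi_k$ for $k\ge1$. Thus, if $\mathcal V_k\le v/2$ and $\xi_k\le v$ at one index, then (20) holds at all later indices, whatever perturbations are drawn. In that case

$$\sum_k\|\Delta_k\|_F^2<\infty,\qquad\sum_ke_k<\infty. \tag{21}$$

*Step 2: the region is reached.* Work on the event of Lemma 3.2. By (9),
$$\langle G_k,X^o\rangle+\langle Y_{k-1},E^o\rangle=\langle Y_{k-1},D\rangle+\langle\Delta_k,\mathcal A(X^o)\rangle.$$
Summing (10) for an optimal triple therefore gives
$$\frac1K\sum_{k=1}^K\Big(f^o-\langle Y_{k-1},D\rangle-\langle\Delta_k,\mathcal A(X^o)\rangle\Big)\le\frac C{\mu K}\le C\varepsilon.$$
Each summand is at most $C$ in absolute value, and at most $\varepsilon K$ indices violate (6). Hence some $k$ satisfies both (6) and $f^o-\langle Y_{k-1},D\rangle\le C\varepsilon$.

By (18), the matrix $Y_{k-1}/(1+4\varepsilon)$ is feasible for (3), and its objective gap is at most $C\varepsilon$. Let $\beta=\sqrt v/2$. For large $C'$ this gap is less than $\alpha(1/C')\le\alpha(\beta)$. So $\|Y_{k-1}-Y^o\|_F\le\beta+C\varepsilon$ for some $Y^o\in\mathcal Y^o$. We apply Step 1 with this $Y^o$.

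By (9), $\mu E_{k-1}=\mu D-\mathcal A(W_k)-\Delta_k=O(\varepsilon)$. Consequently, for large $C'$,
$$\mathcal V_k\le(\beta+C\varepsilon)^2+\kappa\varepsilon\le v/2,\qquad\xi_k\le\varepsilon\le v.$$
This proves (21).

*Step 3: convergence.* Let $(X,E,Y)$ be a cluster point of the bounded sequence $(X_k,E_{k-1},Y_{k-1})$. By (9) and (21),
$$\mathcal A(X)+E=D,\qquad\|\mathcal A^T(Y)\|\le1,\qquad\langle\mathcal A^T(Y),X\rangle=\|X\|_*,\qquad Y\in\partial h(E).$$
Thus $\|X\|_*+h(E)=\langle Y,D\rangle$, and the triple is optimal.

Apply (19) with $Z^o=Y+\mu E$. By (21), the sequence $\|Z_k-Z^o\|_F$ converges. A subsequence tends to zero, so $Z_k\to Z^o$. Then $Y_k=\Pi(Z_k)\to Y$, $E_k\to E$, and $X_k\to X$ by (9). Finally, (17) holds for every horizon, so (21) shows that $k(f(\bar X_k)-f^o)$ is bounded. ∎

## E Proof of Lemma 3.3

**Proof** We use the following theorem of Drusvyatskiy & Lewis (2011). If $\phi$ is a proper convex function on a Euclidean space, then for almost every $D$ the function $\phi-\langle D,\cdot\rangle$ has at most one minimizer $Y$, and $D$ lies in the relative interior of $\partial\phi(Y)$.

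Apply it to the indicator function of the feasible set of (3). For almost every $D$, the dual solution $Y^o$ is unique, and $D$ lies in the relative interior of the normal cone at $Y^o$.

The origin is interior to both $\mathcal B$ and the spectral unit ball. So this cone equals $\mathcal N_1+\mathcal A(\mathcal N_2)$, where $\mathcal N_1$ is the normal cone of $\mathcal B$ at $Y^o$ and $\mathcal N_2$ is the normal cone of the spectral ball at $\mathcal A^T(Y^o)$. Relative interiors commute with sums and linear images (Rockafellar, 1970, Theorem 6.6 and Corollary 6.6.2). Hence $D=E+\mathcal A(X)$ with $E\in\mathcal N_1$ and $X$ in the relative interior of $\mathcal N_2$. Such a pair is optimal for (1).

Finally, $\mathcal N_2=\{USV^T:S\succeq0\}$, where $U$ and $V$ hold the singular vectors of $\mathcal A^T(Y^o)$ for the singular value 1. Its relative interior corresponds to $S\succ0$. The multiplicity of the singular value 1 therefore equals $\operatorname{rank}(X)$, which is at most $r$. This is (7). ∎
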